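# The Exact Limit of Measurement Mixing for Rotation-Invariant Low-Rank Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how far the Restricted Isometry Property (RIP) constant can be reduced by linearly mixing independent, rotation-invariant, low-rank measurements with a common spectrum up to scale. The main example is $A_i=a_ia_i^\top$ with Gaussian $a_i\in\mathbb R^n$. We consider the RIP on symmetric matrices of rank $s$, where $2\le s=o(n)$ and $s\ge\operatorname{rank}A_i$, with $m\sim\alpha n^2/2$ measurements and $0<\alpha<1$. We prove that the best RIP constant over all mixings converges to
$$\frac{\max\{1-2\sqrt\alpha,\,0\}}{1-2\sqrt\alpha+2\alpha}.$$
Hence an asymptotically exact restricted isometry is attainable if and only if $\alpha\ge1/4$. Explicit polynomial filters of the Gram matrix approach the optimum. The orthogonalization method of Chen and Lavaei has the strictly larger limit $(1-\alpha)/(1+\alpha)$. For rank-one measurements, we also find the sharp thresholds for removing the spurious local minima of all low-rank ground truths simultaneously: $\alpha=1/3$ for orthogonalization, and $\alpha=1-\sqrt3/2$ for the best fixed continuous filter.

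## 1 Introduction

In matrix sensing, a positive semidefinite matrix $M^*\in\mathbb R^{n\times n}$ of rank $r$ is to be recovered from $b=\mathcal A(M^*)$, where $\mathcal A(M)=[\langle A_1,M\rangle,\dots,\langle A_m,M\rangle]^\top$. A common approach is to apply local search to
$$\min_{V\in\mathbb R^{n\times r}}\ \|\mathcal A(VV^\top)-b\|^2. \tag{1}$$
A local minimum with a positive objective value is called spurious. The standard tool for excluding such points is the RIP, which we use in its scale-invariant form.

**Definition 1.1** (RIP). Let $\mathcal K_s$ be the set of symmetric $n\times n$ matrices of rank at most $s$ and unit Frobenius norm. Define
$$\kappa_s(\mathcal A)=\frac{\max_{X\in\mathcal K_s}\|\mathcal A(X)\|^2}{\min_{X\in\mathcal K_s}\|\mathcal A(X)\|^2},\qquad \delta_s(\mathcal A)=\frac{\kappa_s(\mathcal A)-1}{\kappa_s(\mathcal A)+1},$$
with $\kappa_s=\infty$ and $\delta_s=1$ if the minimum vanishes.

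Thus $\delta_s$ is the usual RIP constant of the best rescaling of $\mathcal A$. Bhojanapalli et al. (2016) showed that a small RIP constant of rank $2r$ excludes spurious local minima for every ground truth. The sharp threshold is $1/2$, which corresponds to $\kappa=3$ (Zhang et al., 2018; Zhang, 2021).

Chen & Lavaei (2024) proposed to cross this threshold without new data, by replacing $(\mathcal A,b)$ with $(P\mathcal A,Pb)$ for a mixing matrix $P$. Their algorithm orthonormalizes the sensing matrices. Their bound for the resulting constant is no smaller than the constant of the optimally scaled input, so the evidence of improvement is numerical. The experiments, which include $A_i=a_ia_i^\top$, suggest that the constant after mixing hardly depends on the original distribution. The limit of this approach is
$$\kappa_s^*(\mathcal A)=\inf_P\kappa_s(P\mathcal A),\qquad \delta_s^*(\mathcal A)=\inf_P\delta_s(P\mathcal A),$$
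where $P$ is any matrix with $m$ columns. It may depend on $\mathcal A$ in any way and may be arbitrarily ill-conditioned. We study these quantities in the following model.

**Definition 1.2** (Invariant ensemble). Let $D$ be a deterministic symmetric matrix that is not a multiple of the identity. The operator $\mathcal A$ is an invariant ensemble with shape $D$ if $A_i=\rho_iO_iDO_i^\top$, where the $O_i$ are independent Haar orthogonal matrices and the scalars $\rho_i>0$ are arbitrary.

Gaussian rank-one measurements and random orthogonal projections are examples. In the regime $m\asymp n^2$, we find the limit of $\delta_s^*$ whenever $\max\{2,\operatorname{rank}D\}\le s=o(n)$. It is the same for all such shapes, and it is an upper bound for every other shape.

The closest earlier lower bound is due to Cai & Zhang (2015, Lemma 2.1), who showed that unmixed Gaussian rank-one measurements need $m\gtrsim n^2$ for the RIP. The obstruction is that a low-rank sensing matrix is itself a test matrix. They and Chen et al. (2015) also subtracted measurements to remove the mean of $a_ia_i^\top$. Our lower bound uses the same test matrices, but it covers every mixing and has the exact constant. In sparse recovery, Cahill et al. (2016) constructed matrices with the null space property for which no row operation gives a good RIP constant. Sun & Xu (2026) found optimal $\ell_1$ condition numbers for unmixed positive semidefinite measurements.

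Recovery is possible with far fewer measurements than the RIP requires. Convex programming needs only $O(nr)$ rank-one measurements (Kueng et al., 2017). For a ground truth fixed in advance, nearly linear sample sizes give benign landscapes in related rank-one models (Sun et al., 2018; McRae, 2026). Our landscape results concern the stronger guarantee that the RIP provides, in which one operator works for all ground truths.

The main technical step is a Marchenko–Pastur law that holds uniformly over low-rank test matrices. Anisotropic laws (Knowles & Yin, 2017; Fan et al., 2026) treat deterministic test vectors. Here the extremal test matrices depend on the sample, and a semicircular term appears. Our proof uses the Gram matrix estimate of Adamczak et al. (2011) and the classical separation of large and small coordinates (Bourgain, 1999). The Gram matrix of random rank-one matrices has also been studied in ellipsoid fitting, through subexponential concentration (Bandeira et al., 2023) and orthogonal polynomials (de la Cerda et al., 2026). Kogan et al. (2025) located the spectral edges of closely related kernel matrices.

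Section 2 explains the mechanism on an example. Section 3 states the uniform spectral law. Section 4 derives the optimal RIP constant, an algorithm, and the consequences for orthogonalization and for the landscape. All proofs are in the appendices.

**Definitions and Notations** We write $\mathbb S_0$ for the space of traceless symmetric matrices and $N=n(n+1)/2-1$ for its dimension. The traceless part of $X$ is $X^\circ=X-(\operatorname{tr}X/n)I$. Note that $\|X-X^\circ\|_F^2\le s/n$ on $\mathcal K_s$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We set $v=\mathbf 1/\sqrt m$ and $\Pi=I-vv^\top$. Limits of random variables are in probability as $n\to\infty$, and $o_P(1)$ denotes a term tending to zero in this sense. "With high probability" means with probability tending to one.

## 2 Illustrative Example

Let $A_i=a_ia_i^\top$ for independent uniform unit vectors $a_i$, and let $m\approx\alpha N$. The following calculation is only a heuristic.

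- Apart from one direction, which measures the trace, the spectrum of the Gram matrix fills $[(1-\sqrt\alpha)^2,(1+\sqrt\alpha)^2]$.
- Keep $k$ eigenvectors with eigenvalues near $\lambda$, and normalize the $k$ mixed sensing matrices that they define.
- A random unit test matrix then has squared measurement norm about $k/N$. The matrices $A_i$ have squared measurement norm $\lambda k/m$ on average.
- These two values agree when $\lambda=\alpha$. This eigenvalue is available exactly when $\alpha\ge(1-\sqrt\alpha)^2$, that is, when $\alpha\ge1/4$.

A good mixing should therefore emphasize the bottom of the spectrum more than orthogonalization does. The table lists the limits proved in Section 4.

| Mixing | Limit of $\kappa_s$ | Limit of $\delta_s$ at $\alpha=1/3$ | Limit of $\delta_s$ is below $1/2$ when |
|---|---|---|---|
| Subtracting the mean | $1+1/\alpha$ | $0.6$ | $\alpha>1/2$ |
| Orthogonalization | $1/\alpha$ | $0.5$ | $\alpha>1/3$ |
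| Filter of degree one | $(1+\alpha-\sqrt\alpha)/\alpha$ | $\approx0.388$ | $\alpha>1/4$ |
| Best mixing | $\max\{1,(1-\sqrt\alpha)^2/\alpha\}$ | $0$ | $\alpha>1-\sqrt3/2\approx0.134$ |

## 3 Spectral Measures of Low-Rank Matrices

Dividing measurement $i$ by $\|A_i^\circ\|_F$ is an invertible mixing. The normalization below therefore loses no generality.

**Assumption 3.1.** The operator $\mathcal A$ is an invariant ensemble with $\rho_i=1$ and $\|D^\circ\|_F=1$. Moreover, $m/N\to\alpha\in(0,1)$ and $2\le s=o(n)$. Both $D$ and $s$ may depend on $n$.

Put $\xi_i=A_i^\circ$, and define $\mathbf A:\mathbb S_0\to\mathbb R^m$ by $\mathbf AY=(\langle\xi_i,Y\rangle)_{i\le m}$. Let $\Sigma=\mathbf A^\top\mathbf A$ and $G=\mathbf A\mathbf A^\top$. With $\lambda_\pm=(1\pm\sqrt\alpha)^2$, let $\nu$ be the semicircle law
$$d\nu=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\alpha}\,d\lambda\quad\text{on }[\lambda_-,\lambda_+].$$
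The Marchenko–Pastur law $\mu=\mu_\alpha$ is the sum of $\alpha\lambda^{-1}d\nu$ and an atom of mass $1-\alpha$ at zero.

**Lemma 3.2.** *Under Assumption 3.1, $N^{-1}\operatorname{tr}(\Sigma+t)^{-1}\to\int(\lambda+t)^{-1}d\mu$ for each $t>0$. For each fixed $\ell<\lambda_-$, the expected number of eigenvalues of $G$ below $\ell$ is bounded.*

The proof is in Appendix B.

To describe individual test matrices, define their excess energy
$$\theta(X)=\|\mathbf AX^\circ\|^2-\alpha\|X\|_F^2.$$

**Theorem 3.3** (Uniform spectral law). *Let Assumption 3.1 hold, and fix a continuous function $\phi:[0,\infty)\to\mathbb R$. Uniformly over $X\in\mathcal K_s$,*

*(a) $-o_P(1)\le\theta(X)\le1+o_P(1)$;*

*(b) $\langle X^\circ,\phi(\Sigma)X^\circ\rangle=(1-\theta(X))\int\phi\,d\mu+\theta(X)\int\phi\,d\nu+o_P(1)$;*

*(c) $\langle v,\mathbf A\phi(\Sigma)X^\circ\rangle=o_P(1)$.*

*In addition, $\theta(X)\to0$ for every deterministic sequence $X\in\mathcal K_s$. If $\operatorname{rank}D\le s$, then $\theta(A_1/\|A_1\|_F)\to1$.*

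The proof is in Appendix C.

*Remark* 3.4. Every low-rank matrix, including one chosen after seeing the sample, behaves like a mixture of the two kinds of test matrices in Section 2. A filter that balances these two kinds therefore balances all of $\mathcal K_s$.

## 4 Optimal Preconditioning of Matrix Sensing

**Theorem 4.1** (Best RIP constant). *Under Assumption 3.1,*
$$\kappa_s^*(\mathcal A)\le\max\Big\{1,\frac{(1-\sqrt\alpha)^2}{\alpha}\Big\}+o_P(1).$$
*If $\operatorname{rank}D\le s$, then equality holds, and hence*
$$\delta_s^*(\mathcal A)\to\frac{\max\{1-2\sqrt\alpha,\,0\}}{1-2\sqrt\alpha+2\alpha}.$$

The proof, in Appendix F, combines the next two subsections.

*Remark* 4.2. Adding measurements cannot increase $\delta_s^*$. Thus, for $\max\{2,\operatorname{rank}D\}\le s=o(n)$, any sequence $m=o(n^2)$ has $\delta_s^*\to1$. In contrast, an operator with i.i.d. Gaussian entries has $\delta_s\to0$ once $m/(ns)\to\infty$ (Candès & Plan, 2011). The case $s=1$ is excluded because the trace alone is an isometry on $\mathcal K_1$.

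### 4.1 A Lower Bound for Every Mixing

The lower bound comes from a deterministic inequality.

**Lemma 4.3.** *Let $s\ge2$ and $\ell>0$. Suppose that the symmetric matrices $A_1,\dots,A_m$ have rank at most $s$ and are not all zero, and that their Gram matrix has at most $k$ eigenvalues in $(0,\ell)$. Then*
$$\kappa_s^*(\mathcal A)\ge\frac{\ell N}{\sum_i\|A_i\|_F^2+\ell kn}.$$

The proof is in Appendix D.

### 4.2 Preconditioning Algorithm

A *filter* is a continuous function $\psi:[0,\infty)\to\mathbb R$, independent of $n$, with $\int\psi^2d\nu>0$. Define
$$\mathcal A_\psi=\psi(G)\Pi\mathcal A,\qquad \gamma(\psi)=\frac{\int\lambda\psi^2\,d\nu}{\alpha\int\psi^2\,d\nu}.$$
With $U_j$ the Chebyshev polynomials of the second kind, put
$$\psi_d(\lambda)=\sum_{j=0}^d\sin\frac{(j+1)\pi}{d+2}\;U_j\Big(\frac{1+\alpha-\lambda}{2\sqrt\alpha}\Big),\qquad \gamma_d=\frac{1+\alpha-2\sqrt\alpha\cos\frac{\pi}{d+2}}{\alpha}.$$

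---

**Algorithm 1** Polynomial Mixing of Degree $d$

1: Divide $A_i$ and $b_i$ by $\|A_i^\circ\|_F$, and set $G_{ij}\leftarrow\langle A_i^\circ,A_j^\circ\rangle$.

2: **if** $\gamma_d\ge1$ **then** $\psi\leftarrow\psi_d$

3: **else** $\psi\leftarrow1-c+c\,\psi_d$, with $c\in(0,1)$ chosen so that $\gamma(\psi)=1$.

4: **Return** $\mathcal A_\psi$ and $\psi(G)\Pi b$.

---

**Theorem 4.4.** *Under Assumption 3.1, every filter satisfies*
$$\kappa_s(\mathcal A_\psi)\le\max\{\gamma(\psi),1/\gamma(\psi)\}+o_P(1),$$
*with equality if $\operatorname{rank}D\le s$. Among polynomial filters of degree at most $d$, the smallest value of $\max\{\gamma(\psi),1/\gamma(\psi)\}$ is $\max\{1,\gamma_d\}$, and Algorithm 1 attains it.*

The proof is in Appendix E.

*Remark* 4.5. For $\alpha>1/4$, a degree independent of $n$, $s$ and $D$ gives $\delta_s\to0$. Degree four suffices for $\alpha\ge1/3$. Applying the mixing to a vector takes $d$ multiplications by $G$. The mixing also has bounded norm with high probability (Lemma A.2), so it amplifies noise in the normalized measurements by at most a constant factor.

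### 4.3 Orthogonalization

The algorithm of Chen & Lavaei (2024) replaces $A_1,\dots,A_m$ by an orthonormal basis of their span. Denote the resulting operator by $\tilde{\mathcal A}$.

**Theorem 4.6.** *Under Assumption 3.1, $\min_{X\in\mathcal K_s}\|\tilde{\mathcal A}(X)\|^2\to\alpha$. Also, $\|\tilde{\mathcal A}(X)\|^2\to\alpha$ for every deterministic sequence $X\in\mathcal K_s$. If $\operatorname{rank}D\le s$, then*
$$\delta_s(\tilde{\mathcal A})\to\frac{1-\alpha}{1+\alpha}.$$

The proof is in Appendix G.

*Remark* 4.7. Suppose that $\operatorname{rank}D\le s$. Since $1<\gamma_1<1/\alpha$, a filter of degree one already beats orthogonalization for every $\alpha\in(0,1)$. The theorem also shows what a sampled RIP estimate misses. An estimate based on a fixed number of test matrices drawn independently of $\mathcal A$, as in Chen & Lavaei (2024, Section 4.3), tends to zero. The true constant does not, so it still depends on the distribution after orthogonalization.

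### 4.4 Optimization Landscape

In general, an RIP constant above $1/2$ does not imply that spurious local minima exist. For rank-one measurements, the thresholds found above are also thresholds of the landscape.

**Theorem 4.8.** *Let $A_i$ be proportional to $a_ia_i^\top$ for independent uniform unit vectors $a_i$, and let Assumption 3.1 hold. Consider problem (1) for either $\mathcal B=\tilde{\mathcal A}$ with $\gamma=1/\alpha$, or $\mathcal B=\mathcal A_\psi$ with $\gamma=\gamma(\psi)$. The following hold with high probability.*

*(a) If $1/3<\gamma<3$ and $r=o(n)$, then no positive semidefinite ground truth of rank $r$ has a spurious local minimum.*

*(b) If $\gamma>3$, then the problem with $r=1$ and $M^*=(a_1+a_2)(a_1+a_2)^\top$ has a spurious local minimum.*

*For $\tilde{\mathcal A}$, the conclusion of (b) holds more generally whenever $2n-1\le m\le(1/3-\varepsilon)N$ for a fixed $\varepsilon>0$.*

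The proof is in Appendix H.

*Remark* 4.9. Every filter has $\gamma(\psi)\ge\lambda_-/\alpha$. Thus every filter leaves a spurious local minimum when $\alpha<1-\sqrt3/2$. Above this value, Algorithm 1 with a large enough fixed degree removes all of them. For $1/4<\alpha<1/3$, degree one succeeds while orthogonalization fails.

## 5 Conclusion

For invariant ensembles of low-rank sensing matrices, the lower spectral edge of the Gram matrix determines the best RIP constant that mixing can achieve. One quarter of the ambient dimension is the exact threshold for an asymptotic restricted isometry, and polynomial filters approach the optimum at every sampling ratio in $(0,1)$. The RIP lower bound covers all mixings. The landscape lower bound covers only orthogonalization and filters, and we do not know whether other mixings can remove all spurious local minima below $\alpha=1-\sqrt3/2$.

## A Auxiliary Estimates

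We identify $\mathbb S_0$ with $\mathbb R^N$. Orthogonal conjugation acts irreducibly on $\mathbb S_0$, so any self-adjoint operator that commutes with this action is scalar. We refer to this fact as *invariance*. For an operator $M$ on $\mathbb S_0$, write $\overline M=\operatorname{tr}M/N$. For $S\subset[m]$, let $\mathbf A_S$ consist of the rows indexed by $S$.

**Lemma A.1.** *The unit vector $\xi=OD^\circ O^\top$ satisfies $\mathbf E\xi=0$ and $\mathbf E\xi\xi^\top=I/N$. There are absolute constants such that, for $Y\in\mathbb S_0$, $p\ge2$ and self-adjoint $M$,*
$$\|\langle\xi,Y\rangle\|_{L^p}\le\frac{Cp\|Y\|_F}{\sqrt N},\qquad \mathbf P\big(|\langle\xi,M\xi\rangle-\overline M|>\varepsilon\|M\|\big)\le2e^{-cn\varepsilon^2}.$$

*Proof.* The first two identities follow from irreducibility. We may take $O$ to be Haar on $SO(n)$, because $D$ commutes with a reflection. The logarithmic Sobolev inequality on $SO(n)$ (Meckes, 2019, Chapter 5) implies, by Aida & Stroock (1994), that
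$$\|f-\mathbf Ef\|_{L^p}\le C\sqrt{p/n}\,\big\|\|\nabla f\|_F\big\|_{L^p}\qquad(p\ge2) \tag{2}$$
for Lipschitz $f$.

Let $\|Y\|_F=1$. The function $h(O)=\|YOD^\circ\|_F$ is 1-Lipschitz and has $\mathbf Eh^2=1/n$. Hence $\|h\|_{L^p}\le C\sqrt{p/n}$. The gradient of $\langle\xi,Y\rangle$ has norm at most $2h$, so a second use of (2) gives the moment bound.

Finally, $\langle\xi,M\xi\rangle$ is $4\|M\|$-Lipschitz in $O$. The sub-Gaussian moment growth in (2) gives the tail bound. $\square$

**Lemma A.2.** *Fix $K\ge1$ and $\varepsilon\in(0,1]$. Let $m\le N$, and let $M$ be deterministic with $K^{-1}I\preceq M\preceq KI$. With probability tending to one, uniformly in $M$,*
$$\max_{|S|\le\varepsilon N}\|\mathbf A_SM\mathbf A_S^\top-\overline MI\|\le C_K\varepsilon^{1/3}.$$
*In particular, $\|G\|=\|\Sigma\|\le C_0$ with high probability, for an absolute constant $C_0\ge4$.*

*Proof.* We use the following case of Adamczak et al. (2011, Theorem 3.3 in the arXiv version). Let $y_1,\dots,y_N$ be independent centered vectors in $\mathbb R^N$ whose unit marginals have subexponential norm at most $K'/\sqrt N$. Let $k\le N$ and $\eta\in(0,1)$. Then every $k\times k$ principal submatrix of their Gram matrix is within
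$$C_{K'}\sqrt{k/N}\log(eN/k)+\eta$$
of the identity in operator norm. The failure probability is at most $Ce^{-c\sqrt k}+2\mathbf P(\max_i|\|y_i\|^2-1|\ge\eta)$.

Extend the sample to size $N$. Apply this result to $y_i=\overline M^{-1/2}M^{1/2}\xi_i$, with $k=\lfloor\varepsilon N\rfloor$ and $\eta=\sqrt\varepsilon/2$. Lemma A.1 verifies the hypothesis and shows that the failure probability tends to zero. For the last claim, take $M=I$ and $\varepsilon=1$. $\square$

## B Proof of Lemma 3.2

*Proof.* Let $a=m/N$. Let $z$ range over a bounded subset of $\mathbb C$ with $\eta=\operatorname{Im}z\in(0,1]$. Put $R=(\Sigma-z)^{-1}$. Define $R_1$ by deleting $\xi_1$, and $R_{1j}$ by deleting $\xi_1$ and $\xi_j$. Set
$$h=\mathbf E\overline R,\qquad h_1=\mathbf E\overline{R_1},\qquad q=\xi_1^\top R_1\xi_1.$$
Each of these is the Stieltjes transform of a probability measure on $[0,\infty)$. Any such transform $w$ satisfies
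$$\operatorname{Im}(zw)\ge0,\qquad |1+w|\ge\eta/|z|,\qquad \operatorname{Im}(-1/w)\ge\eta. \tag{3}$$
The Sherman–Morrison formula gives
$$1+zh=a\,\mathbf E\frac q{1+q},\qquad |h-h_1|\le\frac{C}{N\eta^3}.$$

By invariance, $\mathbf ER_1=h_1I$, and so $\mathbf E[q\mid\xi_1]=h_1$. Apply the Efron–Stein inequality conditionally on $\xi_1$. By Sherman–Morrison, (3) and Lemma A.1,
$$\mathbf E|q-h_1|^2\le\sum_{j\ge2}\mathbf E|\xi_1^\top(R_1-R_{1j})\xi_1|^2\le\frac C{\eta^2}\sum_{j\ge2}\mathbf E|\xi_1^\top R_{1j}\xi_j|^4\le\frac{C}{N\eta^6}.$$
Since $q-h_1$ is centered,
$$\mathbf E\frac1{1+q}-\frac1{1+h_1}=\mathbf E\frac{(q-h_1)^2}{(1+h_1)^2(1+q)}.$$
It follows that $1+zh=ah/(1+h)+e$ with $|e|\le C\eta^{-9}/N$.

The Stieltjes transform $g$ of $\mu_a$ solves the Marchenko–Pastur equation $1+zg=ag/(1+g)$. Therefore
$$(h-g)(zh-1/g)=zh^2+(z+1-a)h+1=e(1+h).$$
By (3), $|zh-1/g|\ge\eta$. Hence $|h-g|\le C\eta^{-11}/N$.

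Any $f\in C_c^\infty(\mathbb R)$ has a compactly supported extension $\tilde f$ to the strip $|\operatorname{Im}z|\le1$ with $|\bar\partial\tilde f|\le C_f|\operatorname{Im}z|^{11}$. The Helffer–Sjöstrand formula $f(\lambda)=\pi^{-1}\int\bar\partial\tilde f(z)(\lambda-z)^{-1}d^2z$ now yields
$$\Big|\mathbf E\operatorname{tr}f(\Sigma)-N\int f\,d\mu_a\Big|\le C_f. \tag{4}$$
Choose $f\ge0$ equal to one on $[0,\ell]$ and supported in $(-\infty,\lambda_-)$. For large $n$, we have $N\int f\,d\mu_a=N-m$ and $\operatorname{tr}f(\Sigma)=N-m+\operatorname{tr}f(G)$. Thus $\mathbf E\operatorname{tr}f(G)\le C_f$, which is the second claim.

By (4), the expected spectral distribution of $\Sigma$ converges weakly to $\mu$. Deleting one sample changes $\operatorname{tr}(\Sigma+t)^{-1}$ by at most $1/t$. By Efron–Stein, the normalized trace has variance $O(1/N)$, and the first claim follows. $\square$

## C Proof of Theorem 3.3

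*Proof.* Call a sequence of subsets of Euclidean spaces *small* if it is uniformly bounded and has $\eta$-nets of size $e^{o(N)}$ for every fixed $\eta>0$. We use three examples.

- The set $\{X^\circ:X\in\mathcal K_s\}$ is small, since its covering numbers are at most $(C/\eta)^{(2n+1)s}$ (Candès & Plan, 2011, Lemma 3.1).
- A bounded set of $o(N)$-sparse vectors in $\mathbb R^m$ is small.
- The image of a small set under a linear map of bounded norm is small.

The estimates below depend on small sets only through their radii and covering bounds. They can therefore be applied conditionally to random sets that obey such bounds and are independent of the rows in question.

Fix $t>0$. Put $R=(\Sigma+t)^{-1}$ and $g=g_\alpha=\int(\lambda+t)^{-1}d\mu$. The Marchenko–Pastur equation and the identity $\lambda\,d\mu=\alpha\,d\nu$ give
$$\frac1g=t+\frac\alpha{1+g},\qquad \int\frac{d\nu}{\lambda+t}=\frac g{1+g}. \tag{5}$$
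In Steps 1–4, the integers $L$ and $B$ are large and stay fixed as $n\to\infty$. The notation $O(\varepsilon)$ means a bound $C\varepsilon$ that holds with high probability, uniformly over the test vectors, with $C$ independent of $L$ and $B$. The vectors $Y,W,Z$ range over small subsets of $\mathbb S_0$.

**Step 1: Clipping.** Let $\chi$ clip each coordinate to $[-\tau,\tau]$, where $\tau=L/\sqrt N$. For a deterministic set $J\subset[m]$, we claim that
$$\langle\chi(\mathbf A_JY),\mathbf A_JW\rangle=\frac{|J|}N\big(\langle Y,W\rangle+O(1/L)\big)+o_P(1),\qquad \langle v_J,\mathbf A_JW\rangle=o_P(1). \tag{6}$$
For fixed $Y$ and $W$, the first expression is a sum of independent terms of subexponential norm at most $CL/N$. Since $|x-\chi(x)|\le x^2/\tau$, Lemma A.1 shows that each term has mean within $C/(LN)$ of $\langle Y,W\rangle/N$. The second expression is a sum of independent centered terms of subexponential norm at most $C/N$.

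By Bernstein's inequality, a deviation of size $\eta$ from the mean has probability at most $2e^{-c(\eta,L)N}$. Take a union bound over nets of size $e^{o(N)}$. Both expressions are Lipschitz in $(Y,W)$ on the event $\|\mathbf A_J\|^2\le C_0$, so (6) follows.

Define the remainder $y_L(Y)=\mathbf AY-\chi(\mathbf AY)$. Because $\|\mathbf AY\|=O(1)$, it has bounded norm and $O(N/L^2)$ nonzero entries.

**Step 2: Deleting a block.** Partition $[m]$ into $B$ blocks $J$ whose sizes differ by at most one. Set
$$R_J=(\Sigma-\mathbf A_J^\top\mathbf A_J+t)^{-1},\qquad F_J=I+\mathbf A_JR_J\mathbf A_J^\top.$$
The resolvent identity gives
$$\mathbf A_JR_J=F_J\mathbf A_JR,\qquad R_J-R=R\mathbf A_J^\top F_J\mathbf A_JR.$$
The difference $R_J-R$ has rank at most $|J|$ and norm at most $1/t$. Lemma 3.2 therefore gives $\overline{R_J}=g+O(1/B)$.

The operator $R_J$ is independent of $\mathbf A_J$, and with high probability its spectrum lies in $[(C_0+t)^{-1},t^{-1}]$. Applying Lemma A.2 conditionally gives $\|F_J-(1+g)I\|=O(B^{-1/3})$. Let $F$ be the block diagonal matrix with blocks $F_J$. Simultaneously for all $w\in\mathbb R^m$ in a fixed ball,
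$$\sum_J\langle w_J,\mathbf A_JR_JZ\rangle=\langle w,F\mathbf ARZ\rangle=(1+g)\langle w,\mathbf ARZ\rangle+O(B^{-1/3}). \tag{7}$$
Moreover,
$$\Big\|\frac1B\sum_JR_J-R\Big\|=\frac1B\|R\mathbf A^\top F\mathbf AR\|=O(1/B). \tag{8}$$

**Step 3: The clipped coordinates.** Take $w=\chi(\mathbf AY)$ and $B=L^3$ in (7). For each block, apply (6) conditionally with $W=R_JZ$. Summing over the blocks and using (8) gives
$$\langle\chi(\mathbf AY),\mathbf ARZ\rangle=\frac\alpha{1+g}\langle Y,RZ\rangle+O(1/L).$$
Also $\langle\mathbf AY,\mathbf ARZ\rangle=\langle Y,Z\rangle-t\langle Y,RZ\rangle$. By (5), these two identities imply
$$\langle Y,RZ\rangle=g\langle Y,Z\rangle-g\langle y_L(Y),\mathbf ARZ\rangle+O(1/L). \tag{9}$$
Next take $w=v$ in (7) and use the second part of (6). Since $B$ is arbitrary,
$$\langle v,\mathbf ARZ\rangle=o_P(1). \tag{10}$$

**Step 4: Sparse vectors.** Let $w$ range over a bounded set of $k_n$-sparse vectors, where $k_n=o(N)$. We claim that
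$$\langle w,\mathbf ARZ\rangle=\frac g{1+g}\langle w,\mathbf AZ\rangle+o_P(1). \tag{11}$$
Fix $B$ and a block $J$, and condition on $\mathbf A_J$ with $\|\mathbf A_J\|^2\le C_0$. The vectors $Y=\mathbf A_J^\top w_J$ then form a small set independent of the other rows. Apply (9) to those other rows. Their sampling ratio tends to $\beta=\alpha(1-1/B)$, and their resolvent is $R_J$.

The remainder $y_L(Y)$ for these rows is supported on a set $S\subset J^c$ of size $O(N/L^2)$. With $T=\operatorname{supp}w_J$, its norm is at most $\|\mathbf A_SY\|=\|G_{S,T}w_T\|$. Since $S$ and $T$ are disjoint, $G_{S,T}$ is a submatrix of $G_{S\cup T,S\cup T}-I$. Its norm is $O(L^{-2/3})$ by Lemma A.2. As $L$ is arbitrary, (9) gives
$$\langle w_J,\mathbf A_JR_JZ\rangle=g_\beta\langle w_J,\mathbf A_JZ\rangle+o_P(1).$$
Sum over $J$ and use (7). Since $B$ is arbitrary and $g_\beta\to g$ as $B\to\infty$, we obtain (11).

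**Step 5: Conclusion.** Let $Y=X^\circ$ with $X\in\mathcal K_s$, so that $\|Y\|_F\to1$ uniformly. By a diagonal argument, choose a deterministic sequence $L_n\to\infty$ so slowly that the errors in (9), and in (6) with $J=[m]$, are $o_P(1)$ on this set. With high probability, every $y=y_{L_n}(Y)$ is then supported on a set $S$ of size at most $C_0N/L_n^2=o(N)$.

Equation (6) with $W=Y$ gives $\langle y,\mathbf AY\rangle=\theta(X)+o_P(1)$. By the definition of clipping and Lemma A.2,
$$0\le\langle y,\mathbf AY\rangle\le\|\mathbf A_SY\|^2\le1+o_P(1).$$
This proves (a). Substituting (11) into (9), with $w=y$ and $Z=Y$, gives
$$\langle Y,RY\rangle=g-\frac{g^2}{1+g}\theta(X)+o_P(1)=(1-\theta(X))\,g+\theta(X)\frac g{1+g}+o_P(1).$$
Together with (5) and (10), this proves (b) and (c) for $\phi(\lambda)=(\lambda+t)^{-1}$.

These functions, for $t>0$, span a dense subspace of $C[0,C_0]$, because a signed measure that annihilates them has zero Stieltjes transform. On the event $\|\Sigma\|\le C_0$, all terms in (b) and (c) are linear in $\phi$ and bounded by a constant times its supremum norm. Hence (b) and (c) hold for every continuous $\phi$.

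For deterministic $X\in\mathcal K_s$, Lemma A.1 shows that $\|\mathbf AX^\circ\|^2$ has mean $\alpha+o(1)$ and variance $O(1/N)$. Thus $\theta(X)\to0$. The same calculation conditional on $\xi_1$ gives
$$\|\mathbf A\xi_1\|^2=1+\sum_{i\ge2}\langle\xi_i,\xi_1\rangle^2\to1+\alpha.$$
If $\operatorname{rank}D\le s$, then $1\le\|A_1\|_F^2\le(1-s/n)^{-1}$, and the last claim follows. $\square$

## D Proof of Lemma 4.3

*Proof.* Let $\mathcal B=P\mathcal A$ have $\kappa=\kappa_s(\mathcal B)<\infty$. Scale it so that $1\le\|\mathcal B(X)\|^2\le\kappa$ on $\mathcal K_s$. On the space of symmetric matrices, put $H=\mathcal B^*\mathcal B$. We need three bounds.

1. Take a traceless $X\in\mathcal K_2$ and average over its orthogonal conjugates. Invariance gives $1\le\mathbf E\|\mathcal B(OXO^\top)\|^2\le\operatorname{tr}H/N$.
2. Expand a symmetric $X$ in its eigenvectors. The triangle inequality gives $\|\mathcal B(X)\|\le\sqrt{\kappa n}\|X\|_F$, so $\|H\|\le\kappa n$.
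3. Each $A_i$ has rank at most $s$, so $\operatorname{tr}(H\mathcal A^*\mathcal A)=\sum_i\|\mathcal B(A_i)\|^2\le\kappa\sum_i\|A_i\|_F^2$.

The operator $H$ is positive semidefinite and vanishes on $\ker\mathcal A$. At most $k$ positive eigenvalues of $\mathcal A^*\mathcal A$ lie below $\ell$. Computing the trace in an eigenbasis of $\mathcal A^*\mathcal A$ gives
$$\kappa\sum_i\|A_i\|_F^2\ge\operatorname{tr}(H\mathcal A^*\mathcal A)\ge\ell(\operatorname{tr}H-k\|H\|)\ge\ell(N-k\kappa n).$$
Rearranging proves the lemma. $\square$

## E Proof of Theorem 4.4

*Proof.* All $A_i$ have the same trace, so $\Pi\mathcal A(X)=\Pi\mathbf AX^\circ$. By Theorem 3.3(c), this vector is within $o_P(1)$ of $\mathbf AX^\circ$, uniformly on $\mathcal K_s$. The norm $\|\psi(G)\|$ is bounded with high probability, and $\mathbf A^\top\psi(G)^2\mathbf A=\Sigma\psi(\Sigma)^2$. Theorem 3.3(b) with $\phi=\lambda\psi^2$ therefore gives
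$$\frac{\|\mathcal A_\psi(X)\|^2}{\alpha\int\psi^2d\nu}=1+(\gamma(\psi)-1)\theta(X)+o_P(1) \tag{12}$$
uniformly on $\mathcal K_s$. Part (a) of that theorem yields the bound on $\kappa_s$. If $\operatorname{rank}D\le s$, both endpoints $\theta=0$ and $\theta=1$ are approached, which gives equality.

The polynomials $p_j(\lambda)=U_j((1+\alpha-\lambda)/(2\sqrt\alpha))$ are orthonormal for $\nu$. With $p_{-1}=0$, they satisfy
$$\lambda p_j=(1+\alpha)p_j-\sqrt\alpha\,(p_{j-1}+p_{j+1}).$$
For $\deg\psi\le d$, the quantity $\alpha\gamma(\psi)$ is thus the Rayleigh quotient of the $(d+1)\times(d+1)$ tridiagonal matrix with diagonal entries $1+\alpha$ and off-diagonal entries $-\sqrt\alpha$. Its smallest eigenvalue is $\alpha\gamma_d$, with eigenvector $(\sin\frac{(j+1)\pi}{d+2})_{j=0}^d$. Hence $\gamma(\psi)\ge\gamma_d=\gamma(\psi_d)$.

Suppose that $\gamma_d<1$. The polynomials $1-c+c\psi_d$ for $c\in[0,1]$ are nonzero, since their coefficient of $p_0$ is positive. Along this path, $\gamma$ moves continuously from $1+1/\alpha$ to $\gamma_d$, and so it takes the value one. $\square$

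## F Proof of Theorem 4.1

*Proof.* Since $\gamma_d\downarrow\lambda_-/\alpha$, the upper bound follows from Theorem 4.4 with $d$ arbitrarily large.

Now let $\operatorname{rank}D\le s$, so that $\sum_i\|A_i\|_F^2=(1+o(1))m$. Fix $0<\ell<\lambda_-$. The Gram matrix of the $A_i$ is
$$G+n^{-1}(\operatorname{tr}D)^2\mathbf 1\mathbf 1^\top\succeq G.$$
By Lemma 3.2, the number $k$ of its eigenvalues below $\ell$ has bounded expectation. Thus $kn/N\to0$, and Lemma 4.3 gives $\kappa_s^*\ge\ell/\alpha-o_P(1)$. Let $\ell\uparrow\lambda_-$, and use $\kappa_s^*\ge1$. The formula for $\delta_s^*$ follows from $\delta=(\kappa-1)/(\kappa+1)$. $\square$

## G Proof of Theorem 4.6

*Proof.* Let $\mathcal P$ be the orthogonal projection onto $\operatorname{span}(A_1,\dots,A_m)$. Then $\|\tilde{\mathcal A}(X)\|=\|\mathcal PX\|_F$. Fix $t>0$, and put $h(\lambda)=\lambda/(\lambda+t)$ and $w=\Pi\mathbf A(\Sigma+t)^{-1}X^\circ$.

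The entries of $w$ sum to zero, so $W=\sum_iw_iA_i$ equals $\mathbf A^\top w$. By Theorem 3.3(c), $\|W-h(\Sigma)X^\circ\|_F=o_P(1)$ uniformly on $\mathcal K_s$. Since $2h-h^2\ge h$,
$$\|\mathcal PX\|_F^2\ge2\langle X,W\rangle-\|W\|_F^2\ge\langle X^\circ,h(\Sigma)X^\circ\rangle-o_P(1).$$
By Theorem 3.3(a) and (b), the right side is at least $\min\{\int h\,d\mu,\int h\,d\nu\}-o_P(1)$. These integrals tend to $\alpha$ and $1$ as $t\downarrow0$. Hence $\min_{\mathcal K_s}\|\mathcal PX\|_F^2\ge\alpha-o_P(1)$.

By invariance, the compression of $\mathbf E\mathcal P$ to $\mathbb S_0$ is scalar, and its trace is at most $m$. For deterministic $X\in\mathcal K_s$, it follows that
$$\mathbf E\|\mathcal PX\|_F^2\le\big(\sqrt{m/N}+\sqrt{s/n}\big)^2. \tag{13}$$
A variable in $[0,1]$ that is at least $\alpha-o_P(1)$ and has mean at most $\alpha+o(1)$ converges to $\alpha$. This proves the first two claims. If $\operatorname{rank}D\le s$, then $\max_{\mathcal K_s}\|\mathcal PX\|_F^2=1$, attained at $A_1/\|A_1\|_F$. $\square$

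## H Proof of Theorem 4.8

*Proof.* **Part (a).** We use the following theorem of Zhang (2021). If an operator has an RIP constant below $1/2$ on all real matrices of rank at most $2r$, then every second-order critical point of (1) satisfies $VV^\top=M^*$.

By Theorems 4.4 and 4.6, $\delta_{4r}(\mathcal B)<1/2$ with high probability. Rescale $\mathcal B$ optimally and extend it by
$$X\mapsto\Big(\mathcal B\Big(\frac{X+X^\top}2\Big),\ \frac{X-X^\top}2\Big).$$
The extension has the same objective in (1), and it satisfies the hypothesis of that theorem.

**Part (b).** We reduce the objective to a fixed polynomial whose spurious point has the geometry of the two-dimensional example of Zhang et al. (2018).

Let $e_1,e_2$ be the Gram–Schmidt orthonormalization of $a_1,a_2$, and write $X_{jj}=e_j^\top Xe_j$. For $j=1,2$, we have $\|a_j-e_j\|=o_P(1)$, and both $\xi_j$ and $A_j$ are within $o_P(1)$ of $e_je_j^\top$. Let $\mathcal E$ be the three-dimensional space of symmetric matrices with range in $\operatorname{span}(e_1,e_2)$.

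Divide $\|\mathcal B(\cdot)\|^2$ by $\alpha\int\psi^2d\nu$ in the case of a filter, and by $\alpha$ in the case of orthogonalization. Define
$$Q(X)=\|X\|_F^2+(\gamma-1)(X_{11}^2+X_{22}^2).$$
We claim that
$$\|\mathcal B(X)\|^2\ge Q(X)-o_P(1)\ \text{ uniformly on }\mathcal K_2, \tag{14}$$
$$\|\mathcal B(X)\|^2=Q(X)+o_P(1)\ \text{ uniformly on }\mathcal K_2\cap\mathcal E. \tag{15}$$
A prime will denote a quantity built from the last $m-2$ measurements. These are independent of $\mathcal E$. By conditioning and polarization, the statements about deterministic test matrices in Theorems 3.3 and 4.6 hold for them uniformly on the unit sphere of $\mathcal E$.

For a filter, $\theta(X)=X_{11}^2+X_{22}^2+\theta'(X)+o_P(1)$ on $\mathcal K_2$. We have $\theta'\ge-o_P(1)$ on $\mathcal K_2$ and $\theta'=o_P(1)$ on $\mathcal K_2\cap\mathcal E$. Thus (12) gives (14) and (15).

For orthogonalization, let $Y=X-X_{11}e_1e_1^\top-X_{22}e_2e_2^\top$, which has rank at most four. Theorem 4.6 gives
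$$\|(I-\mathcal P)X\|_F^2=\|(I-\mathcal P)Y\|_F^2+o_P(1)\le(1-\alpha)(1-X_{11}^2-X_{22}^2)+o_P(1),$$
which is (14). Since $A_1,A_2\in\mathcal E$, every $X\in\mathcal E$ satisfies
$$\begin{aligned}\|(I-\mathcal P)X\|_F^2&=\min_{W\in\operatorname{span}(A_1,A_2)}\|(I-\mathcal P')(X-W)\|_F^2\\&=(1-\alpha+o_P(1))\operatorname{dist}(X,\operatorname{span}(A_1,A_2))^2.\end{aligned} \tag{16}$$
This gives (15).

Let $f(u)=\|\mathcal B(uu^\top-M^*)\|^2$. The norm of $\mathcal B$ is bounded with high probability. Replacing $M^*$ by $(e_1+e_2)(e_1+e_2)^\top$ therefore changes $f$ by $o_P(1)$ on bounded sets. Write $u_j=\langle u,e_j\rangle$, and let $w$ be the norm of the remaining component of $u$. Then $Q(uu^\top-(e_1+e_2)(e_1+e_2)^\top)$ equals
$$\Phi(u_1,u_2,w)=\gamma(u_1^2-1)^2+\gamma(u_2^2-1)^2+2(u_1u_2-1)^2+2(u_1^2+u_2^2)w^2+w^4.$$

Put $\omega=\sqrt{(\gamma-1)/(\gamma+1)}$. At $(\omega,-\omega,0)$, the gradient of $\Phi$ vanishes and its value is $\Phi_0=8\gamma/(\gamma+1)$. The Hessian there has eigenvalues
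$$\frac{8\gamma(\gamma-3)}{\gamma+1},\qquad 8(\gamma-1),\qquad 8\omega^2,$$
all of which are positive for $\gamma>3$. Hence there are $\varepsilon,c>0$, depending only on $\gamma$, such that $\Phi\ge\Phi_0$ on the ball $\|u-\omega(e_1-e_2)\|\le\varepsilon$ and $\Phi\ge\Phi_0+c$ on its boundary.

By (15), $f=\Phi_0+o_P(1)$ at the center. By (14), $f\ge\Phi_0+c-o_P(1)$ on the boundary and $f\ge\Phi_0-o_P(1)$ on the whole ball. With high probability, the minimum of $f$ over the ball is therefore interior and positive. It is a spurious local minimum.

**Smaller samples.** By passing to subsequences, it remains to treat $\tilde{\mathcal A}$ with $2n-1\le m=o(N)$. Let $u^*=a_1+a_2$ and $f(u)=\|\mathcal P(uu^\top-M^*)\|_F^2$. By (13), equation (16) holds with $\alpha=0$. At $u=a_1-a_2$, the residual is $-2(a_1a_2^\top+a_2a_1^\top)$, which is asymptotically orthogonal to $A_1$ and $A_2$. Hence $f(a_1-a_2)=o_P(1)$.

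This point lies in the wedge $\{u:\langle a_1,u\rangle\ge0\ge\langle a_2,u\rangle\}$. On the boundary of the wedge, $\langle a_j,u\rangle=0$ for some $j\in\{1,2\}$, and so
$$f(u)\ge\langle a_j,u^*\rangle^4=1-o_P(1).$$
Almost surely, any $n$ of the vectors $a_i$ span $\mathbb R^n$. Thus $f$ is coercive, and with high probability its minimum over the wedge is interior.

Finally, if $f(u)=0$, then every $a_i$ is orthogonal to $u-u^*$ or to $u+u^*$. Since $m\ge2n-1$, one of these two vectors vanishes. Neither $u^*$ nor $-u^*$ lies in the wedge, so the local minimum is spurious. $\square$
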